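# Recovering an Image From Multiple Looks Through Turbulence: Limits of Resolution With and Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown image, $w$ pixels wide, is observed in $m$ frames of $n$ pixels. In each frame it is blurred by a new speckle pattern and buried in sky background and photon noise. We ask when it can be recovered up to translation, if the camera may be replaced by any photon-counting instrument. We use minimax $\ell^1$ risk in a one-dimensional periodic model with Gaussian speckle and known flux levels, the object being no brighter than the sky. Let $\lambda$ be the squared signal-to-noise ratio of one pixel.

When $\lambda=n^{s-1}$ with $0<s<1$ and $m=n^r$, there is a recovery boundary $r=2-3s$. Below it every instrument fails. Above it the largest recoverable width is of order $\log n$, for the ordinary camera and for the best adaptive instrument alike. For fixed $w$ the optimal rate is $(mn\lambda^3)^{-1/2}$, and the camera with triple correlation attains it.

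For brighter objects, feedback within a frame gives an exponential gain. If $\lambda\le1$ and $w\ge(3\log mn)^6$, the risk of the camera is at least of order $1/\log mn$. The same holds for every instrument without feedback if $\lambda\le 1/(40\log mn)$. Yet at fixed contrast an ideal instrument with feedback recovers every image of width $n^c$, with error $n^{-c}$, from a single frame, for any flux between $e^{-c\sqrt{\log n}}$ and one photon per pixel.

**Keywords**: Adaptive Optics, Fisher Information, Minimax Risk, Multiple Looks, Sequential Design, Speckle Imaging, Triple Correlation.

**AMS 2020 subject classifications**: Primary 62C20, 62L05. Secondary 60G55, 62H35.

# 1 Introduction

Suppose a faint object is photographed many times through the atmosphere. Each exposure is short enough to freeze the turbulence, and so holds too few photons to show anything clearly. Jin [9] used this situation to motivate the multiple-looks model, in which a one-pixel target jumps at random in Gaussian noise, and found the number of frames needed to detect the target. That paper also asks, in connection with electron microscopy, whether a moving image that is invisible in every frame can be recovered, and at what resolution. It points to Poisson noise as the case of interest in astronomy.

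We take up these questions for speckle imaging. An astronomer chooses the optics as well as the estimator, so a fundamental limit has to cover both. There are two established approaches.

1. *Speckle interferometry.* Record the frames with a camera and average their correlations. Pair correlations give the Fourier modulus of the image [12], and triple correlations give its phase [18]. The accuracy of these estimators is well studied [3]. The question is whether other optics could do better.

2. *Adaptive optics.* Use the photons already seen in a frame to adjust the optics for the rest of that frame. This is usually taken to require at least about one photon per pupil cell per frame [21]. The question is whether feedback has any use far below that flux.

## 1.1 The Speckle Multiple-Looks Model

Index the pixels by $\mathbb Z/n\mathbb Z$, and put $N=mn$. The image $O$ belongs to the set $\mathcal O_w$ of probability vectors on $\{0,\dots,w-1\}$, where $2\le w\le n/3$. Each frame has its own unobserved speckle field $\zeta\in\mathbb C^n$. Its entries are independent standard complex Gaussian variables, and different frames have independent fields. Given $\zeta$, a camera records independent counts

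$$X_j\sim \text{Poisson}\Big(b\Big[1+\eta\sum_xO(x)\,|\zeta_{j-x}|^2\Big]\Big).\tag{1.1}$$

Here $b>0$ is the mean number of sky photons per pixel, and $0<\eta\le1$ is the contrast of the object against the sky. Both are known and may depend on $n$. The squared signal-to-noise ratio of a pixel is

$$\lambda=b\eta^2 .$$

Small $b$ gives sparse counts, and large $b$ gives nearly Gaussian noise. The speckle pattern takes the place of the randomly located pixel in [9].

The image can be identified only up to translation, so we use the loss

$$d(O,O')=\min_{k\in\mathbb Z}\|O-O'(\cdot-k)\|_1 .$$

## 1.2 Instruments

A frame lasts from $t=0$ to $t=1$. At time $t$ an *instrument* selects a measure $\nu_t$ on the unit sphere of $\mathbb C^n$ such that

$$\int uu^*\,\nu_t(du)=\mathrm{Id}.\tag{1.2}$$

Each $u$ is an optical mode sent to a detector, and (1.2) says that light is conserved. Let $(T_x\zeta)_j=\zeta_{j-x}$. Given $\zeta$, the recorded photons $(t_i,u_i)$ form a point process with intensity

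$$b\,f(u)\,\nu_t(du)\,dt,\qquad f(u)=1+\eta\sum_xO(x)\,|u^*T_x\zeta|^2 .\tag{1.3}$$

The camera is $\nu_t=\sum_j\delta_{e_j}$. Masks, interferometers and deformable mirrors are other choices, and lost light corresponds to photons that we ignore.

In general $\nu_t$ may depend predictably on all earlier photons and on a random seed. We call the instrument *open-loop* if $\nu_t$ does not depend on the photons of the current frame. It may still depend on earlier frames. Let

$$R_{\rm all}\le R_{\rm open}\le R_{\rm cam}$$

be the infima of $\sup_{O\in\mathcal O_w}E\,d(\hat O,O)$ over estimators $\hat O$ and over, respectively, all instruments, open-loop instruments, and the camera alone.

## 1.3 Recovery Boundary

We first take $\lambda=n^{s-1}$ with $0<s<1$. When $\eta=1$, the object then sends $n^s$ photons per frame on average.

**Theorem 1.1** *Let $\lambda=n^{s-1}$ with $0<s<1$. There are $c=c(s)>0$ and an absolute constant $C$ such that for all $m\ge1$,*

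$$c\,\min\{1,(mn\lambda^3)^{-1/2}\}\;\le\; R_{\rm all}\;\le\; R_{\rm cam}\;\le\; C^w\,(mn\lambda^3)^{-1/2}.$$

The upper bound uses only triple correlations of the counts. So for images of fixed width, no instrument improves on this classical method by more than a constant factor. Nor can any instrument recover substantially wider images than the factor $C^w$ allows.

**Theorem 1.2** *Let $\lambda=n^{s-1}$ and $m=\lceil n^r\rceil$, with $0<s<1$ and $r\ge0$. There are $c,C>0$, depending only on $(s,r)$, such that for large $n$:*

1. *When $r<2-3s$, we have $R_{\rm all}\ge c$ for every $w\ge2$.*
2. *When $r>2-3s$, we have $R_{\rm cam}\le n^{-c}$ for $w\le c\log n$, and $R_{\rm all}\ge c$ for $w\ge C\log n$.*

We call the line $r=2-3s$ the *recovery boundary*. Above it, the number of pixels that can be resolved in the worst case is of order $\log n$, whatever the instrument.

## 1.4 The Value of Feedback

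Now let the object be brighter, with $\lambda$ constant or slowly decreasing. The camera still has only logarithmic accuracy.

**Theorem 1.3** *Let $N=mn$ exceed an absolute constant, and let $w\ge(3\log N)^6$.*

1. *When $\lambda\le1$, we have $R_{\rm cam}\ge 1/(10\log N)$.*
2. *When $\lambda\le1/(40\log N)$, we have $R_{\rm open}\ge 1/(10\log N)$.*

With feedback, the cost is polynomial in the width and in the accuracy.

**Theorem 1.4** *Fix $0<\eta\le1$. There is $C=C(\eta)$ with the following property. If $0<b\le1$, $0<\delta<1/2$ and*

$$n\ \ge\ e^{C\log^2(2/b)}\,(w/\delta)^C,$$

*then $R_{\rm all}\le\delta$ already for $m=1$. In particular, there is $c=c(\eta)>0$ such that $R_{\rm all}\le n^{-c}$ for large $n$, whenever $w\le n^c$ and $e^{-c\sqrt{\log n}}\le b\le1$.*

For example, let $\eta=1$, $b=(\log n)^{-2}$ and $w=\lceil\log^7n\rceil$. For any fixed $r$, every open-loop instrument has risk at least of order $1/\log n$ after $n^r$ frames. One frame with feedback gives risk at most $n^{-c}$. Against the camera, the same separation holds at any constant $b\le1$.

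## 1.5 Summary

When the signal-to-noise ratio per pixel is polynomially small, the camera is optimal in its boundary, in its rate for fixed width, and in the order of the recoverable width. When the contrast is fixed and the flux decreases slowly, feedback improves the accuracy from logarithmic to polynomial. Thus in this model no fixed number of photons per pixel is too small for adaptive optics, provided the telescope is large enough.

## 1.6 Organization

Section 2 bounds the Fisher information of an arbitrary instrument. Section 3 proves Theorem 1.1, and Section 4 proves Theorems 1.2 and 1.3. Section 5 constructs the instrument of Theorem 1.4 and can be read on its own. Section 6 discusses the model and earlier work. The constants $c,C$ may change from line to line.

# 2 An Information Bound for All Instruments

To show that two images are hard to distinguish, we join them by a path along which the Fisher information is small. It helps to let the path leave $\mathcal O_w$.

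A *scene* is a pair $(O_1,O_2)$ of nonnegative functions on $\{0,\dots,w-1\}$. Each has mass at most $1$, and their total mass is at most $3/2$. The two components have independent speckle fields, so in this section $\zeta\in\mathbb C^{2n}$. Write $U^x(u)=T_x^*uu^*T_x$, and replace $f$ in (1.3) by

$$f(u)=\beta+\eta\,\zeta^*A(u)\zeta,\qquad A(u)=\bigoplus_{k=1,2}\sum_xO_k(x)U^x(u),$$

where $\beta=1+\eta(1-\|O_1\|_1-\|O_2\|_1)$. Then $f\ge1/2$, and the scene $(O,0)$ gives the original model. The correlation of order $q$ is

$$c_q(a)=\sum_{k=1,2}\sum_xO_k(x)O_k(x+a_1)\cdots O_k(x+a_{q-1}),\qquad a\in\mathbb Z^{q-1}.$$

Consider a continuous path of scenes indexed by $\theta$, continuously differentiable except possibly at its ends. A dot denotes $\partial/\partial\theta$. Put $v=\|\dot O_1\|_1+\|\dot O_2\|_1$, so that $\|\dot c_q\|_1\le qv$. Let $\mathcal I(\theta)$ be the Fisher information in the $m$ frames.

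**Theorem 2.1** *Along any such path the following hold.*

1. *Let $\lambda=n^{s-1}$ with $0<s<1$, and let $p>0$. There are $Q\ge4$ and $C$, depending only on $(s,p)$, such that for every instrument*

$$\sqrt{\mathcal I/m}\le C\Big[\sqrt{n\lambda^2}\,\|\dot c_2\|_1+\sqrt{n\lambda^3}\sum_{q=3}^{Q-1}\|\dot c_q\|_1+n^{-p}v\Big].\tag{2.1}$$

2. *For every open-loop instrument and every $Q\ge3$,*

$$\sqrt{\mathcal I/m}\le\sqrt n\sum_{q=2}^{Q-1}(2q\lambda)^{q/2}\|\dot c_q\|_1+3n^{3/2}(2Q\lambda)^{Q/2}\sigma^{(Q-1)/2}\,v .\tag{2.2}$$

*Here $\sigma=1$ in general, and for the camera we may take $\sigma=\max_{k,x}O_k(x)$.*

The total variation distance between the laws at the two ends of the path is at most $\frac12\int\sqrt{\mathcal I}\,d\theta$. If the ends are $(O,0)$ and $(O',0)$ with $O,O'\in\mathcal O_w$, Le Cam's two-point bound shows that every estimator has maximal risk at least

$$\tfrac12\,d(O,O')\Big(1-\tfrac12\int\sqrt{\mathcal I}\,d\theta\Big).\tag{2.3}$$

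## 2.1 Proof of Theorem 2.1

The scores of successive frames are martingale differences. It is therefore enough to treat one frame, conditionally on the seed and the earlier frames. Let $\mathcal D$ be the data of this frame. Define the signed measure

$$\mathcal M(dt,du)=\sum_i\frac{\delta_{(t_i,u_i)}}{f(u_i)}-b\,\nu_t(du)\,dt .$$

For a bounded scalar or matrix function $g(u_1,\dots,u_q)$, let $J_q(g)$ be its integral against $\mathcal M^{\otimes q}$ over tuples with distinct times. Put

$$B_q=\eta^qJ_q\big(\dot A(u_1)A(u_2)\cdots A(u_q)\big),\qquad \Pi_q(x)=\eta^qJ_q\big(U^{x_1}(u_1)\cdots U^{x_q}(u_q)\big),$$

for $x\in\mathbb Z^q$. The first lemma removes the need to understand the posterior law of $\zeta$.

**Lemma 2.1** *For every instrument and every $Q\ge3$, the score of $\mathcal D$ equals*

$$E\Big[\sum_{q=2}^{Q-1}\frac1q\sum_a\dot c_q(a)\operatorname{Tr}\Pi_q(0,a)+\zeta^*B_Q\zeta\ \Big|\ \mathcal D\Big].$$

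**Lemma 2.2** *Let $\lambda=n^{s-1}$ with $0<s<1$, and let $h(l)=\lceil\log_2(l+1)\rceil$. For every instrument, every $q\ge2$ and every $x$,*

$$E\big[\|\Pi_q(x)\|_F^2\mid\zeta\big]\le Cn\lambda^{h(q)},\qquad E\big[|\operatorname{Tr}\Pi_q(x)|^2\mid\zeta\big]\le Cn\lambda^{1+h(q-1)},$$

*where $\|\cdot\|_F$ is the Frobenius norm and $C$ depends only on $(s,q)$.*

We have $|\zeta^*B_Q\zeta|\le|\zeta|^2\|B_Q\|_F$ and $E|\zeta|^4\le 6n^2$. Lemma 2.1 and the inequalities of Jensen and Minkowski give, for one frame,

$$\sqrt{\mathcal I}\le\sum_{q=2}^{Q-1}\|\dot c_q\|_1\max_x\big(E|\operatorname{Tr}\Pi_q(x)|^2\big)^{1/2}+3n\sup_\zeta E\big[\|B_Q\|_F^2\mid\zeta\big]^{1/2}.\tag{2.4}$$

For part 1, note that $1+h(q-1)$ equals $2$ for $q=2$ and is at least $3$ for $q\ge3$. The two blocks of $B_Q$ are combinations of the matrices $\Pi_Q(x)$, with coefficients of total absolute value at most $v$. So the last term of (2.4) is at most $Cn^{3/2}\lambda^{h(Q)/2}v$. Since $h(Q)\to\infty$, a large enough $Q$ gives (2.1).

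For part 2, the photons form a Poisson process given $\zeta$. Then $J_q(g)$ is the multiple Wiener–Itô integral of $g/\prod_if(u_i)$. The second moment of such an integral is $q!$ times the squared $L^2$ norm of its symmetrized kernel [13, Chapter 12]. With $\bar\nu=\int_0^1\nu_t\,dt$, this gives

$$E\big[\|\eta^qJ_q(g)\|_F^2\mid\zeta\big]\le q!\,(2\lambda)^q\int\|g\|_F^2\,d\bar\nu^{\otimes q}.$$

The product $U^{x_1}(u_1)\cdots U^{x_q}(u_q)$ has rank at most one, so its trace is bounded by its Frobenius norm. By (1.2), applied to one variable at a time, its squared norm integrates to $n$. Hence $E|\operatorname{Tr}\Pi_q(x)|^2\le n(2q\lambda)^q$.

Next, $0\preceq A(u)\preceq\sigma\,\mathrm{Id}$ for $\bar\nu$-almost every $u$. For the camera this holds because $A(e_j)$ is diagonal with entries $O_k(x)$. Also $\int A\,d\bar\nu\preceq\mathrm{Id}$, so $\int A^2d\bar\nu\preceq\sigma\,\mathrm{Id}$. Finally $\int\|\dot A\|_F^2\,d\bar\nu\le nv^2$. Integrating over $u_Q,\dots,u_1$ in turn,

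$$E[\|B_Q\|_F^2\mid\zeta]\le(2Q\lambda)^Q\sigma^{Q-1}nv^2 .$$

Inserting these bounds into (2.4) gives (2.2). □

## 2.2 Proof of Lemma 2.1

As reference law we take the same instrument run with $f\equiv1$. Given $\zeta$, the likelihood ratio is [6, Chapter VIII]

$$\Lambda=\prod_if(u_i)\cdot\exp\Big(-b\int_0^1\!\!\int(f-1)\,d\nu_t\,dt\Big).$$

Fix $\mathcal D$, which also fixes every $\nu_t$. Let $E_\zeta$ denote integration over the Gaussian law of $\zeta$. The score is $E_\zeta\dot\Lambda/E_\zeta\Lambda$, and

$$\dot\Lambda=\Lambda J_1(\dot f)=\Lambda\big[\dot\beta J_1(1)+\zeta^*B_1\zeta\big].\tag{2.5}$$

Let $g$ be a kernel that does not depend on $\zeta$. In each term of $\Lambda J_q(g)$, the factors $f(u_i)$ of the photons used by $g$ cancel. A derivative in $\zeta$ therefore falls either on an unused photon or on the exponential. These two possibilities are the two parts of one more copy of $\mathcal M$. Hence

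$$\frac{\partial}{\partial\bar\zeta_j}\big[\Lambda J_q(g)\big]=\Lambda\,J_{q+1}\big(g(u_1,\dots,u_q)\,\eta\,(A(u_{q+1})\zeta)_j\big).$$

All these functions are polynomials in $\zeta,\bar\zeta$ times a bounded exponential. So Gaussian integration by parts, $E_\zeta[\zeta_jF]=E_\zeta[\partial F/\partial\bar\zeta_j]$, applies. Taking $F=\Lambda\,(\zeta^*B_q)_j$ and summing over $j$ gives

$$E_\zeta[\Lambda\,\zeta^*B_q\zeta]=E_\zeta[\Lambda\operatorname{Tr}B_q]+E_\zeta[\Lambda\,\zeta^*B_{q+1}\zeta].$$

Apply this to (2.5) for $q=1,\dots,Q-1$. By the definition of $\beta$, we have $\dot\beta J_1(1)+\operatorname{Tr}B_1=0$. Since $J_q$ is invariant under permutations of the arguments and the trace is cyclic,

$$\operatorname{Tr}B_q=\frac{\eta^q}{q}J_q\Big(\frac{\partial}{\partial\theta}\operatorname{Tr}A(u_1)\cdots A(u_q)\Big).$$

The trace of $U^{x_1}(u_1)\cdots U^{x_q}(u_q)$ is unchanged by a common shift of the $x_i$. Therefore

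$$\operatorname{Tr}A(u_1)\cdots A(u_q)=\sum_ac_q(a)\operatorname{Tr}U^0(u_1)U^{a_1}(u_2)\cdots U^{a_{q-1}}(u_q).$$

Dividing by $E_\zeta\Lambda$ turns $E_\zeta[\Lambda\,\cdot\,]$ into $E[\,\cdot\mid\mathcal D]$, and the lemma follows. □

## 2.3 Proof of Lemma 2.2

We condition on $\zeta$ throughout. By (1.2) the total photon rate is then constant. The number of photons is thus Poisson, and all expectations below are finite.

*Decoupling.* Give each photon an independent uniform color in $\{1,\dots,q\}$, unseen by the instrument. Put

$$S_j(t)=\sum_{t_i\le t,\ \text{color }j}\frac{\eta q}{f(u_i)}\,U^{x_j}(u_i)-\eta bt\,\mathrm{Id}.$$

Photons of color $j$ have intensity $(bf/q)\,d\nu_t\,dt$. So the $S_j$ are Hermitian martingales with no common jumps. The jump size $\kappa=\eta q/f$ satisfies

$$\kappa\le2q,\qquad \kappa^2\,bf/q\le2q\lambda .\tag{2.6}$$

No photon can occur in two factors of $S_1(1)\cdots S_q(1)$, and averaging this product over the colors gives $\Pi_q(x)$. By Jensen's inequality it is enough to bound the product.

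*Operator norms.* Fix $j$ and write $u'=T_{x_j}^*u$. For real $\alpha$, the Golden–Thompson inequality $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}e^Xe^Y$ shows that a jump changes $\operatorname{Tr}e^{\alpha S_j}$ by at most $(e^{\alpha\kappa}-1)\,u'^*e^{\alpha S_j}u'$. By (1.2) and (2.6), the total drift of $\operatorname{Tr}e^{\alpha S_j}$ is at most

$$\int(e^{\alpha\kappa}-1-\alpha\kappa)\,\frac{bf}{q}\;u'^*e^{\alpha S_j}u'\,d\nu_t\ \le\ q\lambda\alpha^2e^{2q|\alpha|}\operatorname{Tr}e^{\alpha S_j}.$$

For $\alpha=\pm(1-s)(\log n)/(4q)$ the coefficient on the right is bounded. Gronwall's inequality gives $E\operatorname{Tr}e^{\alpha S_j(t)}\le Cn$. Hence the largest operator norm $\Omega(t)=\max_j\|S_j(t)\|$ satisfies $P\{\Omega(t)>y\}\le Cn^{1-cy}$. For a large constant $y_0\ge1$,

$$E[\Omega(t)^{2q};\ \Omega(t)>y_0]\le Cn^{-q}\le C\lambda^q .\tag{2.7}$$

*Products.* Let $Y$ be a product of $l$ distinct $S_j$, in any order. Let $e_l$ be the supremum of $E\|Y(t)\|_F^2$ over such products and over $t\le1$, so that $e_0=n$. Write $Y=L_jS_jR_j$ for each factor $S_j$. There are no common jumps, so $dY=\sum_jL_j(t-)\,dS_j\,R_j(t-)$ and $Y$ is a martingale. The martingale isometry and (2.6) give

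$$E\|Y(t)\|_F^2\le2q\lambda\sum_j\int_0^1E\int|L_ju'|^2\,|R_j^*u'|^2\,d\nu_{t'}\,dt' .$$

By (1.2), the inner integral is at most $\|L_j\|^2\|R_j\|_F^2$, and also at most $\|L_j\|_F^2\|R_j\|^2$. We put the Frobenius norm on the longer of $L_j$ and $R_j$, which has at least $\lfloor l/2\rfloor$ factors. Splitting according to whether $\Omega\le y_0$, and using (2.7),

$$e_l\le C\lambda\Big(\max_{\lfloor l/2\rfloor\le k<l}e_k+n\lambda^q\Big).$$

Since $h(l)=1+h(\lfloor l/2\rfloor)$, induction gives $e_l\le Cn\lambda^{h(l)}$ for $l\le q$. This is the first claim.

For $l=q$, the same isometry applied to the trace gives

$$E|\operatorname{Tr}Y(1)|^2\le2q\lambda\sum_j\int_0^1E\int|u'^*R_jL_ju'|^2\,d\nu_t\,dt\le2q^2\lambda\,e_{q-1},$$

because $R_jL_j$ is a product of $q-1$ distinct factors. This is the second claim. □

# 3 Proof of Theorem 1.1

For the lower bound, we join a double star to its mirror image without changing $c_2$. Let $0<\delta\le1/4$ and $g=1/(2\cosh\delta)$. For $|\theta|\le\delta$ put

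$$O_1(0)=ge^{\theta},\qquad O_1(1)=ge^{-\theta},\qquad O_2(0)=g\sqrt{2\cosh2\delta-2\cosh2\theta},$$

with all other values zero. The two masses are at most $1$ and $\tanh\delta$, so this is a path of scenes. Along it, $c_2(\pm1)=g^2$ and $c_2(0)=2g^2\cosh2\delta$ are constant, and $\int v\,d\theta=4\tanh\delta$. Its ends are images in $\mathcal O_2$ at distance $d=2\tanh\delta$.

Apply (2.1) with $p=1$. Since $n^{-1}\le\sqrt{n\lambda^3}$, every instrument satisfies

$$\int\sqrt{\mathcal I}\,d\theta\le C\delta\sqrt{mn\lambda^3}.$$

Take $\delta=c\min\{1,(mn\lambda^3)^{-1/2}\}$ with $c$ small. The lower bound follows from (2.3).

The upper bound rests on two lemmas, in which the constants are absolute.

**Lemma 3.1** *If $\lambda\le1$, the camera data give an estimator $\hat c_3$ with $E\|\hat c_3-c_3\|_1\le Cw^{5/2}(mn\lambda^3)^{-1/2}$.*

**Lemma 3.2** *If $O,\tilde O\in\mathcal O_w$ have triple correlations $c_3,\tilde c_3$, then $d(O,\tilde O)\le C^w\|c_3-\tilde c_3\|_1$.*

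Let $\hat O\in\mathcal O_w$ have triple correlation closest to $\hat c_3$ in $\ell^1$. Then $d(\hat O,O)\le2C^w\|\hat c_3-c_3\|_1$, and the theorem follows. □

## 3.1 Proof of Lemma 3.1

Let $\mu_0=b(1+\eta)$, and define the Charlier polynomials $H_k$ by $\sum_kH_k(X)t^k/k!=(1+t)^Xe^{-\mu_0t}$. Suppose $X$ is Poisson with mean $\mu=\mu_0+\Delta$. The product of the generating functions at $t$ and $t'$ has mean $\exp(\Delta(t+t')+\mu tt')$. Hence for $k\le3$,

$$EH_k(X)=\Delta^k,\qquad EH_k(X)^2\le C(\mu+\Delta^2)^k .$$

Put $I_j=\sum_xO(x)|\zeta_{j-x}|^2$. Given $\zeta$, pixel $j$ has $\Delta=b\eta(I_j-1)$. Since $\lambda\le1$, it also has $\mu+\Delta^2\le2b(1+I_j)^2$.

Consider the pixels $j,j+a_1,j+a_2$, where $|a_1|,|a_2|<w$. Multiply $H_k(X_i)$ over the distinct pixels $i$ among them, with $k$ the multiplicity of $i$, and divide by $2(b\eta)^3$. A standard exponential variable has third central moment $2$, so this statistic has mean

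$$\tfrac12E(I_j-1)(I_{j+a_1}-1)(I_{j+a_2}-1)=c_3(a).$$

By Jensen's inequality each moment of $I_j$ is bounded uniformly in $O$. So the statistic has second moment at most $Cb^3/(b\eta)^6=C\lambda^{-3}$. Values of $j$ spaced $3w$ apart give at least $mn/(6w)$ independent copies. Average them, and sum the errors over the fewer than $4w^2$ values of $a$. □

## 3.2 Proof of Lemma 3.2

Let $\Delta=\|c_3-\tilde c_3\|_1$. In this proof $\lesssim$ hides a factor $C^w$, and the norm of a polynomial is the $\ell^1$ norm of its coefficients. Put $P(z)=\sum_xO(x)z^x$, $\mu=P'(1)$ and $D=z\,d/dz$. Quantities belonging to $\tilde O$ carry a tilde.

The generating function of $c_3$ is $P(z)P(y)P(1/zy)$. Its value and its derivatives at $y=1$ give

$$F_0(z):=\sum_ac_3(a)z^{a_1}=P(z)P(1/z),$$

$$F_1(z):=\sum_a(a_1-a_2)c_3(a)z^{a_1}=(DP-\mu P)(z)\,P(1/z).$$

With $\tau=\tilde\mu-\mu$ and $W=P\,D\tilde P-\tilde P\,DP-\tau P\tilde P$, it follows that

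$$P(1/z)\,W=(F_0-\tilde F_0)(D\tilde P-\tilde\mu\tilde P)-(F_1-\tilde F_1)\tilde P .$$

The right side has norm at most $Cw\Delta$.

The Mahler measure of $F=a\prod_j(z-z_j)$ is $|a|\prod_j\max(1,|z_j|)$. It is multiplicative, and it lies between $2^{-\deg F}\|F\|_1$ and $\|F\|_1$ [19]. Apply this to $z^{w-1}P(1/z)\cdot W$. Since $\|P\|_1=1$, we obtain $\|W\|_1\lesssim\Delta$.

We next find a circle on which neither $P$ nor $\tilde P$ is small. Write $P\tilde P=a\prod_j(z-z_j)$. On $|z|=\varrho$ its modulus is at least $|a|\prod_j|\varrho-|z_j||$. Moreover

$$\int_1^2\log\big|\varrho-|z_j|\big|\,d\varrho\ \ge\ \log\max(1,|z_j|)-C .$$

So for some $\varrho\in[1,2]$ we have $|P\tilde P|\ge C^{-w}$ on the whole circle $|z|=\varrho$. Each factor is at most $2^w$ there, so each lies between $C^{-w}$ and $C^w$.

Let $G(t)=e^{-i\tau t}(\tilde P/P)(\varrho e^{it})$. Then $|G'|=|W/P^2|\lesssim\Delta$, and $C^{-w}\le|G(0)|\le C^w$. Comparing $G(2\pi)$ with $G(0)$ gives $|e^{-2\pi i\tau}-1|\lesssim\Delta$. Thus the integer $k$ nearest to $\tau$ satisfies $|\tau-k|\lesssim\Delta$ and $|k|\le w$. With $\gamma=G(0)\varrho^{-k}$ we conclude that

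$$|\tilde P(z)-\gamma z^kP(z)|\lesssim\Delta,\qquad|z|=\varrho .$$

Cauchy's formula for the coefficients gives $\|\tilde O-\gamma O(\cdot-k)\|_1\lesssim\Delta$. Both images have mass one, so $|1-\gamma|\lesssim\Delta$, and the lemma follows. □

# 4 Proof of Theorems 1.2 and 1.3

We use an image with two sets of fringes, whose relative phase is almost invisible to correlations of low order.

**Lemma 4.1** *Let $Q\ge3$ and $\ell\ge1$ be integers with $\ell Q^2\le w$. There is a smooth path $O_\theta\in\mathcal O_w$, $0\le\theta\le\pi$, such that $v\le1$, $\max_xO_\theta(x)\le2/Q^2$,*

$$d(O_0,O_\pi)\ge\frac1{2(Q+1)},\qquad\text{and}\qquad\|\dot c_q\|_1\le q\,(4\ell Q^2)^q\,e^{-\ell/(2Q^2)}\quad(2\le q<Q).$$

We first prove Theorem 1.2. Since $mn\lambda^3$ is of order $n^{r+3s-2}$, part 1 and the upper bound in part 2 follow from Theorem 1.1. For the remaining claim, take the $Q$ given by Theorem 2.1 for $p=1+r/2$. Put $\ell=\lceil(r+3)Q^2\log n\rceil$, so that $\ell Q^2\le C\log n$. Along the path of Lemma 4.1, (2.1) gives

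$$\sqrt{\mathcal I}\le C(\log n)^Q\,n^{-1}$$

for every instrument. By (2.3), $R_{\rm all}\ge1/(5(Q+1))$ for large $n$. □

We now prove Theorem 1.3. Take $Q=\lceil2\log N\rceil$ and $\ell=Q^4$, so that $\ell Q^2\le(3\log N)^6$. In part 1 we may take $\sigma\le2/Q^2$, and in part 2 we take $\sigma=1$. In both cases $\lambda\le1$ and $2Q\lambda\sigma\le e^{-2}$ for large $N$. So (2.2) gives

$$\sqrt{\mathcal I}\le\sqrt N\,Q^2(2Q)^{Q/2}(4Q^6)^Qe^{-Q^2/2}+3N^{3/2}\sqrt{2Q}\;e^{-(Q-1)}.$$

Since $N\le e^{Q/2}$, both terms tend to $0$. By (2.3) the risk is at least $(1-o(1))/(4(Q+1))$. This exceeds $1/(10\log N)$ for large $N$. □

## 4.1 Proof of Lemma 4.1

Let $M=Q^2$ and $\omega=2\pi/M$. Let $g$ be the $\ell$-fold convolution of the uniform law on $\{0,\dots,M-1\}$, and let $\hat g(t)=\sum_xg(x)e^{itx}$. Then $g\le1/M$, and $\hat g(k\omega)=0$ for every integer $k$ not divisible by $M$. We also have

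$$|\hat g(t)|\le e^{-\ell/(2Q^2)}\qquad\text{if }\operatorname{dist}(t,2\pi\mathbb Z)\ge\frac{2\pi}{MQ}.\tag{4.1}$$

Indeed, for $2\pi/(MQ)\le|t|\le\pi/M$,

$$|\hat g(t)|^{2/\ell}=1-\frac2{M^2}\sum_{x,y=0}^{M-1}\sin^2\frac{(x-y)t}2\le1-\frac{t^2(M^2-1)}{3\pi^2}\le1-\frac1{Q^2}.$$

For $\pi/M\le|t|\le\pi$, the same quantity is at most $(M\sin(t/2))^{-2}\le1/2$.

Define

$$O_\theta(x)=g(x)\big[1+\tfrac12\cos\omega x+\tfrac12\cos(Q\omega x+\theta)\big].$$

The bounds on $v$ and on $\max O_\theta$ are immediate. The Fourier transform of $O_\theta$ is

$$\varphi_\theta(t)=\sum_{k\in\{0,\pm1,\pm Q\}}\gamma_k\,\hat g(t+k\omega),\qquad\gamma_0=1,\quad\gamma_{\pm1}=\tfrac14,\quad\gamma_{\pm Q}=\tfrac14e^{\pm i\theta}.$$

Thus $\varphi_\theta(0)=1$, so $O_\theta\in\mathcal O_w$. Also $\varphi_\theta(-\omega)=1/4$ and $\varphi_\theta(-Q\omega)=e^{i\theta}/4$. For a shift $k$, put $z=e^{-ik\omega}$. Then

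$$4\|O_0-O_\pi(\cdot-k)\|_1\ge\max\{|1-z|,|1+z^Q|\}\ge\frac2{Q+1},$$

because $2\le|1+z^Q|+Q|1-z|$. This proves the bound on the distance.

The Fourier transform of $c_q$ is $\prod_{i=1}^q\varphi_\theta(t_i)$, where $\sum t_i=0$. Expand it into terms indexed by $(k_1,\dots,k_q)$. A term depends on $\theta$ only if $+Q$ and $-Q$ occur unequally often. Since $q<Q$, this forces $0<|\sum k_i|<M$. Then $\sum_i(t_i+k_i\omega)$ is at distance at least $2\pi/M$ from $2\pi\mathbb Z$, so (4.1) applies to at least one factor.

As $\sum|\gamma_k|=2$, the transform of $\dot c_q$ is bounded by $q2^qe^{-\ell/(2Q^2)}$. The same bound then holds for each value of $\dot c_q$. At most $(2\ell M)^{q-1}$ of these values are nonzero. □

# 5 Proof of Theorem 1.4

The instrument works in two stages. A small part of the pupil cannot resolve the object, and sees it as a point. In the first half of the frame, feedback concentrates light from each of several such parts into one bright mode. In the second half, the bright modes are used as an interferometer. In this section constants depend only on $\eta$.

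To *monitor* a subspace $V$ means to include in $\nu_t$ the uniform law on the unit sphere of $V$, with total mass $\dim V$. Orthogonal subspaces can be monitored simultaneously. The remaining light is ignored.

**Lemma 5.1** *Let $0<b\le1$, $H\ge1$ and $0<\delta<1/2$. There is $K\le e^{C\log^2(2/b)}(H/\delta)^C$ with the following property. Suppose $\xi$ is standard complex Gaussian in $\mathbb C^K$ and $f(u)=1+\eta|u^*\xi|^2$. Then an instrument with feedback finds, by time $1/2$, a unit vector $v$ with*

$$P\{|v^*\xi|^2\ge H\}\ge1-2\delta .$$

Set

$$G=\lceil5w^3/\delta\rceil,\qquad\varepsilon=\frac{\delta}{wG},\qquad H=\frac{G^4}{b\varepsilon^2\delta},\qquad t_g=\frac{2\pi g}{G}.$$

Take $K$ from Lemma 5.1, with $\delta/G$ in place of $\delta$. If the constant in the theorem is large enough, its hypothesis implies

$$n\ge G^2K^3w/\delta .\tag{5.1}$$

We show that the risk is at most $C\delta$. Rescaling $\delta$ then proves the theorem.

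*Subapertures.* Let $F_k$ be the orthonormal Fourier basis with $T_xF_k=e^{2\pi ikx/n}F_k$. These vectors represent the cells of the pupil. For $0\le g<G$, let $V_g$ be spanned by the $F_k$ with $0\le k-\lfloor gn/G\rfloor<K$. By (5.1) these spaces are orthogonal. We monitor only subspaces of their sum $V$. Let $\xi$ be the projection of $\zeta$ on $V$.

In the *ideal model*, replace $T_x$ on $V_g$ by the scalar $e^{it_gx}$. For $0\le x<w$ this changes $T_x$ on $V$ by at most $2\pi Kw/n$ in operator norm. So it changes $f(u)$ by at most $4\pi Kw|\xi|^2/n$ for unit vectors $u\in V$.

The monitored modes have total mass at most $GK$, and $E|\xi|^2=GK$. Couple the two point processes until their first disagreement. They disagree with probability at most $4\pi bG^2K^3w/n\le C\delta$. Our estimator will lie in $\mathcal O_w$, where the loss is at most $2$. Hence we may work in the ideal model.

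*First stage.* For $u\in V_g$ we now have $f(u)=1+\eta|u^*\xi|^2$. Apply Lemma 5.1 in all the $V_g$ at once. This gives orthonormal vectors $v_g$ with amplitudes $Z_g=v_g^*\xi$. With probability at least $1-2\delta$, every $|Z_g|^2\ge H$. We condition on $\xi$ and on the first stage, and assume this event.

*Second stage.* Let $\varphi(t)=\sum_xO(x)e^{itx}$ and $\rho_{gh}=Z_g\bar Z_h\,\varphi(t_g-t_h)$. Then $f(v_g)=1+\eta\rho_{gg}$, and for $g\ne h$ and $l=0,1,2,3$,

$$f\Big(\frac{v_g+i^lv_h}{\sqrt2}\Big)=1+\eta\Big[\frac{\rho_{gg}+\rho_{hh}}2+\operatorname{Re}(i^l\rho_{gh})\Big].$$

Monitor these modes one after another, each for time $1/(8G^2)$. The counts are Poisson. They give unbiased estimates $\hat\rho_{gh}$ with variance at most

$$CG^2(1+\rho_{gg}+\rho_{hh})/b\ \le\ CG^2\rho_{gg}\rho_{hh}/(bH).$$

By Chebyshev's inequality and the choice of $H$, with probability at least $1-C\delta$ we have $|\hat\rho_{gh}-\rho_{gh}|\le\varepsilon\sqrt{\rho_{gg}\rho_{hh}}$ for all $g,h$. Normalize, and project on the unit disc. This gives estimates, each with error at most $C\varepsilon$, of

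$$\Gamma_{gh}=\frac{\rho_{gh}}{\sqrt{\rho_{gg}\rho_{hh}}}=\frac{Z_g\bar Z_h}{|Z_gZ_h|}\,\varphi(t_g-t_h).$$

*Reconstruction.* The unknown phases cancel around a closed loop. Reading the index $G$ as $0$, we have

$$\Gamma_{g0}\prod_{h=1}^g\Gamma_{h-1,h}=\varphi(t_g)\,\varphi(-t_1)^g,\qquad0\le g\le G .$$

Let $\mu=\sum_xxO(x)$. Then $|\varphi(-t_1)-e^{-it_1\mu}|\le t_1^2w^2/2$. All factors lie in the unit disc, so their errors add. We obtain estimates $\hat\psi_g$ with

$$|\hat\psi_g-\varphi(t_g)e^{-it_g\mu}|\le C(G\varepsilon+w^2/G)\le C\delta/w,\qquad0\le g\le G .$$

Since $\varphi(t_G)=1$, the argument of $\hat\psi_G$ gives $\hat\mu\in[0,1)$ with $|\hat\mu-\mu+k|\le C\delta/w$, for some integer $|k|\le w$. Thus $\hat\psi_ge^{it_g\hat\mu}$ is within $C\delta/w$ of the Fourier transform of $O(\cdot+k)$ at $t_g$.

Invert the discrete Fourier transform of length $G>4w$, and keep the coordinates $|x|\le2w$. Each has error at most $C\delta/w$, so the result is within $C\delta$ of $O(\cdot+k)$ in $\ell^1$. Let $\hat O$ be a member of $\mathcal O_w$ nearest to it in the distance $d$. This at most doubles the error, and so $E\,d(\hat O,O)\le C\delta$. □

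## 5.1 Proof of Lemma 5.1

The basic step takes $k\ge3$ orthonormal modes and monitors their span for a time $\tau$. It outputs the mode $u$ of the first photon. If no photon arrives, it outputs a uniform unit vector in the span.

Let $I$ be the mean of $|u^*\xi|^2$ over the $k$ input modes. Photons arrive at rate $bk(1+\eta I)$. The mode of the first photon has density $(1+\eta|u^*\xi|^2)/(1+\eta I)$ with respect to the uniform law. Write the output intensity as $|u^*\xi|^2=IY$. Given $\xi$ and the past, $Y/k$ has the law $\mathrm{Beta}(2,k-1)$ with probability

$$\pi_*=\big(1-e^{-b\tau k(1+\eta I)}\big)\frac{\eta I}{1+\eta I},$$

and the law $\mathrm{Beta}(1,k-1)$ otherwise. Hence, conditionally,

$$EY=1+\pi_*\frac{k-1}{k+1},\qquad EY^2\le6,\qquad P\{Y\le y\}\le y .\tag{5.2}$$

We arrange these steps in a tree whose leaves are the coordinate vectors. A node at level $j\ge1$ applies the basic step to the outputs of its $k_j$ children, for time $\tau_j$. The levels run in succession, and the nodes of one level run simultaneously. These nodes use disjoint coordinates, so they are independent and identically distributed. Put $\alpha=\eta/40$, $\gamma=1+\alpha$, and

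$$a_j=\tfrac12\gamma^{j-1},\qquad\tau_j=\tfrac12(1-\gamma^{-1/2})\gamma^{-(j-1)/2},\qquad k_j=\Big\lceil\max\Big\{\frac6{\alpha^3},\frac1{b\eta\tau_ja_j}\Big\}\Big\rceil .$$

Then $\sum_j\tau_j\le1/2$. The root is at the first level $J$ with $a_J\ge H/\delta$. At that level only, we multiply $k_J$ by $\lceil1/\delta\rceil$.

Call a node at level $j$ *good* if its mean input intensity is at least $a_j$. A good node has $\pi_*\ge(1-e^{-1})\eta/3\ge\eta/5$, so its $Y$ has conditional mean at least $1+4\alpha$. We claim that

$$P\{\text{a node at level }j\text{ is not good}\}\le\frac6{\alpha^2k_j}\le\alpha .\tag{5.3}$$

At level $1$ the input is a mean of $k_1$ standard exponential variables, and Chebyshev's inequality gives the bound $4/k_1$.

Assume (5.3) at level $j$. The mean input of a node at level $j+1$ is at least $a_j$ times an average of $k_{j+1}$ independent copies of $Y\,1_{\{\text{good}\}}$. Each copy has mean at least $(1-\alpha)(1+4\alpha)\ge1+2\alpha$, and variance at most $6$. So the average falls below $\gamma$ with probability at most $6/(\alpha^2k_{j+1})$. This proves (5.3).

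The root is therefore good with probability at least $1-\delta$. By (5.2), its $Y$ exceeds $\delta$ with probability at least $1-\delta$. When both events occur, its output has intensity at least $a_J\delta\ge H$.

It remains to count the leaves. We have $J\le C\log(H/\delta)$. Apart from the extra factor at the root, $k_j\le C\max\{1,\gamma^{-j/2}/b\}$. Only $C\log(2/b)$ levels have $\gamma^{-j/2}>b$. Hence

$$K=\prod_{j\le J}k_j\le\lceil1/\delta\rceil\,C^J\,b^{-C\log(2/b)}\le e^{C\log^2(2/b)}(H/\delta)^C .$$

This concludes the proof. □

# 6 Discussions

## 6.1 Discussions on the Model

Several idealizations matter. The pixel array is one-dimensional and periodic. The speckle is stationary, so there is no seeing disc, and the second-order phase information used by Knox and Thompson [10] is absent. The lower bounds use the sky background, through the bound $f\ge1/2$. They cover measurements made one photon at a time, and not joint quantum measurements of several photons. They are worst-case bounds, and particular images may be much easier.

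Theorem 1.4 assumes lossless optics that can be reconfigured instantly. Its constants are far too large for it to serve as a practical design.

Two gaps remain. First, we have not determined what feedback achieves at fixed contrast when $b=n^{-o(1)}$ is smaller than $e^{-c\sqrt{\log n}}$. In particular, we do not know whether that flux is the true limit for polynomial accuracy. Second, at constant $\lambda$ our logarithmic lower bound covers the camera, but not every open-loop instrument.

## 6.2 Relation to Other Work

There are three main points of contact with earlier work.

The first is optical imaging. Reconstruction from the triple correlation, and its uniqueness for images of bounded support, are classical [5, 18]. Lemma 3.2 is a quantitative form of that uniqueness. The photon-noise calculations in [3] concern particular estimators applied to camera data. The last step of Section 5 is the baseline bootstrapping of stellar interferometry [2]. Recent work treats limits of coherent imaging under turbulence [15], quantum measurements of closure phases [17], and adaptive measurement design for imaging through turbulence [7]. We know of no earlier minimax theory for incoherent speckle imaging that covers all adaptive instruments.

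The second is multi-reference alignment, in which a signal is seen at random shifts in Gaussian noise. Third moments govern the generic rate at high noise [20], and the high-dimensional problem is studied in [22]. Lemma 4.1 adapts the idea in [4] of matching many moments by signals with two frequencies. In these papers the observation mechanism is fixed.

The third, and mathematically the closest, is quantum learning with single-copy measurements. Liu [16] determined how many copies are needed to estimate $\operatorname{Tr}\rho^t$ to small constant error, for fixed $t$. The adaptive exponent depends only on $\lceil\log_2t\rceil$, and adaptivity gives a polynomial gain for $t\ge4$. See also [14] for $t=2$. The exponent in Lemma 2.2 shows the same dyadic pattern, and the credit for that phenomenon belongs to [16]. Lemma 5.1 is related in spirit to the adaptive filtering used there. Our problem differs in that the state is redrawn in every frame, the parameter is an image and not a spectrum, and Theorems 1.3 and 1.4 require orders and depths that grow with $n$. This growth is what turns a polynomial gain into an exponential one.

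Finally, the coloring in Section 2.3 is a standard decoupling device [8], and the operator norm bound there follows the method of Ahlswede and Winter [1]. The staged selection in Lemma 5.1 resembles Kuperberg's sieve [11].
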